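# A Short Regret Proof for Federated Online Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated online clustering of bandits, several servers learn which users share a preference vector while exchanging only occasional, privatized statistics. Liu et al. (2022) introduced this problem and proved a sublinear regret bound for their algorithm FCLUB-CDP. We give a short proof of that bound for the same algorithm and confidence radius. The proof derives the regret from the number of communications. It needs no fully synchronized reference process, no bound on the effect of delay, and no elliptical potential lemma. The only result it imports is the Golden–Thompson inequality. The original item regularity assumption is printed with $\lambda_x$ where its proof requires $\lambda_x^2$. We work under a condition weaker than the corrected one, and show by example that the correction is needed.

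## 1 Introduction

A contextual linear bandit learns a user's preferences from the rewards of the items it recommends. When many users have the same preferences, the learner gains by finding these groups and pooling their data. This is online clustering of bandits (Gentile et al., 2014). Liu et al. (2022) study the federated version, in which users are spread over local servers and shared statistics are both delayed and perturbed. Their main theorem bounds the regret of the algorithm FCLUB-CDP.

Beyond detecting the clusters, a proof of that theorem has to deal with two difficulties.

**Delayed information:** A server recommends from a stale Gram matrix. The original proof compares this matrix with the one that instant communication would produce, and then applies a potential argument to the latter.

**Data-dependent samples:** Whether an observation has reached a server depends on what happened after it was made. A martingale inequality therefore does not apply directly to the data the server holds.

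### 1.1 Our Contributions

**1. Regret from Communication:** Between two communications of a local cluster, its squared confidence widths sum to at most the upload threshold. Counting communications thus bounds the total width, and no analysis of delay is needed.

**2. One Confidence Bound:** A single Gaussian integral covers the split test, the merge test and the recommendations. A union bound over upload times handles the data-dependent samples, and its cost fits inside the original radius.

**3. Cluster Detection:** One error estimate, valid from the first round, justifies both the local and the global test. It also replaces the term $n\log T/\lambda_x^2$ in the regret by $n\log T$.

**4. Item Regularity:** We state the theorem under the one property of the items that the argument uses, and determine how it relates to the original assumption.

### 1.2 Related Work

**Online Clustering of Bandits.** The edge-deletion argument, and the use of the smallest squared projection among the offered items, come from Gentile et al. (2014); see also Li and Zhang (2018). Wang et al. (2023) relax the variance condition on the items. Li et al. (2025) remove it by adding uniform exploration to the algorithm, and obtain a detection time linear in $1/\lambda_x$ when the gap is known.

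**Federated and Rarely Switching Bandits.** Determinant triggers, and the count of how often they fire, go back to Abbasi-Yadkori et al. (2011). Asynchronous versions are studied by Li and Wang (2022), He et al. (2022) and Yang et al. (2024). He et al. identified the difficulty with data-dependent samples and resolved it by a covariance comparison and a larger radius. The closest precedent for our Lemma 1 is Zhou (2026). For a single learner with a trace-based trigger, Zhou bounds the total weighted squared width by a multiple of the number of update blocks, using $\det(I+M)\ge1+\operatorname{tr}M$.

**Concentration Inequalities.** Lemma 2 uses the method of mixtures, as in Abbasi-Yadkori et al. (2011). Its form, with bias and noise under one square root, is known from Flynn et al. (2023) and Kirschner et al. (2025). Treating privacy noise as a regularizer is due to Shariff and Sheffet (2018). Lemma 3 is the matrix Chernoff argument of Ahlswede and Winter (2002).

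*These tools are known. What we add is that, applied to each local cluster separately, they give the full FCLUB-CDP bound without any comparison with a synchronized learner.*

## 2 Problem Settings

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_M^2=x^\top Mx$, and $\preceq$ for the positive semidefinite order.

There are $n$ users on $L$ servers. User $i$ has an unknown vector $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le1$, and these vectors take $m$ distinct values. A *true cluster* consists of all users with a given vector. A *cell* is a nonempty part of a true cluster consisting of all its users on one server. There are at most $\min\{n,mL\}$ cells.

In round $t\le T$, a uniformly random user $i_t$ arrives, and a list $\mathcal D_t$ of $K$ items is drawn i.i.d. from a distribution on the unit ball. These draws are independent of each other and of the past. The learner picks $x_t\in\mathcal D_t$ and observes $y_t=\theta_{i_t}^\top x_t+\eta_t\in[0,1]$. Conditionally on everything preceding the reward, $\mathbb Ee^{s\eta_t}\le e^{s^2\sigma_0^2/2}$ for all real $s$. Since rewards lie in $[0,1]$, we take $0<\sigma_0\le1$.

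**Assumption 1 (Gap).** Distinct preference vectors are at distance at least $\gamma>0$. The learner does not know $\gamma$.

**Assumption 2 (Item regularity).** For a known $\mu\in(0,1]$ and every unit vector $v$,
$$\mathbb E\min_{x\in\mathcal D_t}(v^\top x)^2\ge\mu .$$

The usual condition, from Gentile et al. (2014), is that $\mathbb E[xx^\top]$ has smallest eigenvalue $\lambda_x>0$ and that each $Z=(v^\top x)^2$ satisfies
$$\Pr[|Z-\mathbb EZ|>s]\le2e^{-s^2/(2\sigma^2)}\quad(s>0),\qquad \sigma^2\le\frac{\lambda_x^2}{8\log(4K)}.\tag{1}$$
This implies Assumption 2 with $\mu=\lambda_x/4$, because the minimum falls below $\lambda_x/2$ with probability at most $2Ke^{-\lambda_x^2/(8\sigma^2)}\le1/2$.

Liu et al. print (1) with $\lambda_x$ in place of $\lambda_x^2$. This is a misprint: their proof invokes Claim 1 of Gentile et al., which has the square, and Li et al. (2025, Table 1) quote their assumption with the square. Appendix D examines both versions.

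**Regret.** Let $r_t=\max_{x\in\mathcal D_t}\theta_{i_t}^\top(x-x_t)\in[0,2]$ and $R(T)=\sum_{t\le T}r_t$, with $T\ge2$. A bound on $R(T)$ that holds with probability $1-1/T$ also bounds $\mathbb ER(T)$, up to an additive $2$.

**Constants.** As in the original bound, the communication thresholds $U,D>1$ are constants. The privacy budget satisfies $\delta\le1/2$ and $\varepsilon=O(\log(1/\delta))$. Such a convention is implicit in the original bound, whose leading term would otherwise vanish as $\varepsilon\to\infty$ or $\delta\to1$.

## 3 Algorithm

We recall FCLUB-CDP with failure parameter $1/(8T)$. Its constants are
$$q=\min\{U,D\},\qquad c=d\log_qT,\qquad \nu=\lceil\log_2(c+1)\rceil+1,$$
$$\rho=\frac{8\sqrt2\,\nu\log(4/\delta)}{\varepsilon}\Big(4\sqrt d+2\log(16mLT)\Big),\qquad\rho_{\max}=3\rho(1+c).$$
For a set $A$ of users, put
$$\big(V_A(t),\,b_A(t),\,N_A(t)\big)=\sum_{\tau\le t:\ i_\tau\in A}\big(x_\tau x_\tau^\top,\ y_\tau x_\tau,\ 1\big).$$

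**Privatizer.** A tree-based mechanism supplies pairs $(H,h)$, consisting of a symmetric matrix and a vector. Its randomness is independent of the environment, and we regard it as drawn before round 1.

**Definition 1.** The privatizer is *accurate*, with parameter $\kappa\le\sqrt\rho$, if with probability at least $1-1/(8T)$ all its outputs satisfy
$$\|H\|\le\rho,\qquad\|h\|\le\kappa\sqrt\rho.\tag{2}$$

These are the bounds by which Liu et al. instantiate their Definition 2, with the failure probabilities of the $mL$ local clusters added up. Appendix C verifies them for the Gaussian mechanism.

**Cluster Detection.** Phase $s=1,2,\dots$ starts after round $2^s-2$. Each server keeps a graph on its users, initially complete. Let
$$F(N)=\sqrt{\frac{1+\log(1+N)}{1+N}}.$$
Two tests are run on the current data at the start of every phase.

- *Split.* With $\hat\theta_i=(V_i+\lambda I)^{-1}b_i$, the edge $\{i,j\}$ is deleted if $\|\hat\theta_i-\hat\theta_j\|>\alpha_1(F(N_i)+F(N_j))$. The connected components are the *local clusters*.
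- *Merge.* Each local cluster $A$ reports $(V_A+2\rho I+H,\ b_A+h,\ N_A)$, which gives $\hat\theta_A=(V_A+2\rho I+H)^{-1}(b_A+h)$. Local clusters $A,A'$ on different servers are joined if $\|\hat\theta_A-\hat\theta_{A'}\|<\alpha_2(F(N_A)+F(N_{A'}))$. The resulting groups are the *global clusters*.

We call a maximal run of phases with the same local and global clusters a *period*.

**Communication Protocol.** At the start of a period, the reports within each global cluster are summed. This sum initializes the global statistics $(S^g,u^g,N^g)$ and every member's copy $(S,u,N)$.

Each member also has a buffer $(\Delta S,\Delta u,\Delta N)$. At the start of the period and after each upload, the buffer is set to $(3\rho I+H-\bar H,\ h-\bar h,\ 0)$. Here $(H,h)$ is a new privatizer output, and $(\bar H,\bar h)$ is the output used in the member's previous contribution. The perturbations therefore telescope, as specified in Section 4 of Liu et al.

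After each round, the local cluster that served it adds $(x_tx_t^\top,y_tx_t,1)$ to its buffer. Two checks follow.

- *Upload.* If $\det(S+\Delta S)\ge U\det S$, the buffer is added to the member's own copy and to the global statistics.
- *Download.* Every member with $\det S^g\ge D\det S$ receives the uploads it lacks, so that its copy equals the global statistics.

Consequently, in a global cluster with members $A_1,\dots,A_{L'}$, each copy always has the form
$$(S,u,N)=\sum_{p=1}^{L'}\Big(V_{A_p}(\tau_p)+(2+3c_p)\rho I+H_p,\ \ b_{A_p}(\tau_p)+h_p,\ \ N_{A_p}(\tau_p)\Big).\tag{3}$$
Here $c_p$ counts the uploads of $A_p$ in this period that have reached the copy, $\tau_p$ is the round up to which the data of $A_p$ are included, and $(H_p,h_p)$ is a privatizer output.

**Recommendation.** The local cluster containing $i_t$ chooses $x_t\in\mathcal D_t$ to maximize $x^\top S^{-1}u+\beta\|x\|_{S^{-1}}$, where
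$$\beta=\sigma_0\sqrt{2\log(8mLT)+d\log\Big(\frac{\rho_{\max}}\rho+\frac N{dL'\rho}\Big)}+\sqrt{L'\rho_{\max}}+\sqrt{L'}\kappa.\tag{4}$$
We call $w_t=\|x_t\|_{S^{-1}}$ the *width* of round $t$. The following deterministic fact, proved in Appendix B.3, is the center of the analysis.

**Lemma 1.** *Suppose that (2) holds, $\rho\ge1$, and $(\rho_{\max}+T)/\rho\le T/q$. Then within any period, each local cluster makes at most $c-1$ uploads and downloads in total, and the rounds it serves satisfy $\sum_tw_t^2\le Uc$.*

## 4 Results

### 4.1 Regret Bound

Liu et al. do not give values for $\lambda,\alpha_1,\alpha_2$. We specify them, without using $\gamma$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the privatizer be accurate. Run FCLUB-CDP with any $\lambda\in[\rho,3\rho]$ and with $\alpha_1=\alpha_2=5\sqrt{(\rho+\sigma_0^2d)/\mu}$. Put $B=16\alpha_1^2/\gamma^2$. With probability at least $1-1/T$,*
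$$R(T)=O\Big(n\log T+nB\log(2+B)+dL\sqrt{mT\rho}\,\log T\Big).\tag{5}$$
*In particular, in the setting of Liu et al., where $\mu=\lambda_x/4$ and $\sqrt d\le\log T$ (see their Proposition 1),*
$$R(T)=\tilde O\bigg(n\Big(\frac{\log T}{\lambda_x^2}+\frac{\sigma_0^2d\log T}{\lambda_x\gamma^2}+\frac{\log(1/\delta)\log T}{\lambda_x\varepsilon\gamma^2}\Big)+dL\sqrt{mT\frac{\log(1/\delta)}\varepsilon}\,\log^{1.5}T\bigg).\tag{6}$$

Bound (6) is Theorem 1 of Liu et al. The notation $\tilde O$ hides only $\nu=O(\log(2+d\log T))$ and $\log(2+B)$.

*Proof outline.* Every estimate used in a test lies within $\alpha_1F(N)$ of its true vector. The partition is therefore correct once each user has arrived $O(B\log(2+B))$ times, which accounts for the first two terms of (5). From then on $r_t\le2\beta w_t$, with $\beta=O(\sqrt{L\rho d\log T})$. Lemma 1, applied to at most $mL$ cells, gives $\sum w_t^2\le mLUc$. Cauchy–Schwarz yields the last term. The complete proof is in Appendix B.

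### 4.2 Discussion and Comparison

**Comparison of the Proofs.** The original argument has four lemmas and a proposition, and imports seven results from the bandit literature. We import none of them.

| Step | Liu et al. (2022) | This paper |
|---|---|---|
| Delay | Synchronized Gram matrix; their Lemma 4; Lemma 12 of Abbasi-Yadkori et al. | Not needed |
| Sum of widths | Lemma 22 of Shariff and Sheffet | Communication count |
| Confidence | Theorem 2 of Abbasi-Yadkori et al. | One Gaussian integral |
| Eigenvalues and arrivals | Claim 1 of Gentile et al.; Lemmas 7 and 8 of Li and Zhang | Two exponential moments |
| Detection | Separate local and global estimates; five thresholds; Lemma 9 of Li and Zhang | One estimate; one threshold |

The communication count is not an added cost, since the original proof also needs it to justify the value of $\rho_{\max}$.

**Why the Rate Is Preserved.** Summing over cells instead of true clusters costs a factor $\sqrt L$. The original comparison with a synchronized learner costs $\sqrt{D(1+(L-1)(U-1))+U-1}$, which has the same order.

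## 5 Conclusion and Future Work

The regret bound for FCLUB-CDP follows from a communication count and two short concentration arguments. We have treated only the regret theorem, and have not re-examined the privacy guarantee. Our count does not credit a server for the data it downloads. It remains open whether an equally short argument can use those data to improve the dependence on $L$ when $U$ is close to $1$.

# Supplementary Material

## A Summary of Notations

| Symbol | Meaning |
|---|---|
| $V_A,b_A,N_A$ | Unperturbed statistics of the user set $A$ |
| $S,u,N$ | Statistics from which a local cluster recommends |
| $L'$ | Number of members of a global cluster |
| $q,\ c$ | $\min\{U,D\}$ and $d\log_qT$ |
| $\rho,\kappa$ | Bounds on the perturbations, as in (2) |
| $w_t$ | Width $\lVert x_t\rVert_{S^{-1}}$ of round $t$ |

## B Regret Analysis

Since $R(T)\le2T$, we may assume that $n\le T$, that $dL\le\sqrt T$, and that $T$ exceeds a suitable constant. In this range $c=o(T)$. Also $\rho/\log T\to\infty$, because $\nu\to\infty$. We may therefore assume
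$$T\ge8,\qquad\rho\ge6\log T,\qquad\frac{\rho_{\max}+T}\rho=3+3c+\frac T\rho\le\frac Tq.\tag{7}$$

### B.1 High Probability Events

**Lemma 2.** *Fix $a,z>0$ and a preference vector $\theta$. Let $J\subseteq\{1,\dots,T\}$ be such that whether $t\in J$ is determined by $(t,i_t)$, and $\theta_{i_t}=\theta$ for all $t\in J$. Put $(V,b,N)=\sum_{t\in J}(x_tx_t^\top,y_tx_t,1)$. With probability at least $1-e^{-z}$, simultaneously for all symmetric $M\succeq aI$ and all vectors $h$, the estimate $\hat\theta=(V+M)^{-1}(b+h)$ satisfies*
$$\|\hat\theta-\theta\|_{V+M}\le\sqrt{\|M\|+\sigma_0^2\Big(2z+d\log\Big(1+\frac N{da}\Big)\Big)}+\|h\|_{M^{-1}}.$$

*Proof.* Let $\xi=\sum_{t\in J}\eta_tx_t$. For fixed $v$, conditioning one round at a time gives
$$\mathbb E\exp\frac{2v^\top\xi-v^\top Vv}{2\sigma_0^2}\le1.$$
Average this over $v\sim\mathcal N(-\theta,\sigma_0^2I/a)$. With $Q(v)=2v^\top\xi-v^\top Vv-a\|v+\theta\|^2$, the Gaussian integral yields
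$$\mathbb E\Big[\det(I+V/a)^{-1/2}\exp\frac{\max_vQ(v)}{2\sigma_0^2}\Big]\le1.$$
By the AM–GM inequality, $\det(I+V/a)\le(1+N/(da))^d$. Markov's inequality now gives, with probability at least $1-e^{-z}$,
$$\max_vQ(v)\le\sigma_0^2\big(2z+d\log(1+N/(da))\big).$$
This event does not involve $M$ or $h$.

Put $S=V+M$. Then $S(\hat\theta-\theta)=(\xi-M\theta)+h$, and
$$\begin{aligned}
\|\xi-M\theta\|_{S^{-1}}^2&=\max_v\big\{2v^\top(\xi-M\theta)-v^\top Sv\big\}\\
&=\|\theta\|_M^2+\max_v\big\{2v^\top\xi-v^\top Vv-\|v+\theta\|_M^2\big\}\\
&\le\|M\|+\max_vQ(v).
\end{aligned}$$
The triangle inequality and $S\succeq M$ finish the proof. ∎

**Lemma 3.** *For a fixed nonempty set $A$ of users, a fixed $t$, and $z>0$,*
$$\Pr\Big[\lambda_{\min}(V_A(t))<\frac{\mu N_A(t)}2-z\Big]\le de^{-z},\qquad\Pr\Big[N_A(t)<\frac t{2n}-z\Big]\le e^{-z}.$$

*Proof.* We use the Golden–Thompson inequality (Golden, 1965; Thompson, 1965): $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for real symmetric $X,Y$.

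Condition on the rounds before $\tau$ and on $i_\tau$, and put $V=V_A(\tau-1)$. However the item is chosen, Assumption 2 gives $\mathbb E[x_\tau x_\tau^\top]\succeq\mu I$. Since $e^{-s}\le1-s/2$ on $[0,1]$,
$$\mathbb E\operatorname{tr}e^{-V-x_\tau x_\tau^\top}\le\mathbb E\operatorname{tr}\Big(e^{-V}\big(I-\tfrac12x_\tau x_\tau^\top\big)\Big)\le e^{-\mu/2}\operatorname{tr}e^{-V}.$$
Rounds with $i_\tau\notin A$ change neither $V_A$ nor $N_A$. Hence $\mathbb E[e^{\mu N_A(t)/2}\operatorname{tr}e^{-V_A(t)}]\le d$. Uniform arrivals give $\mathbb Ee^{-N_A(t)}\le(1-\frac1{2n})^t\le e^{-t/(2n)}$. Apply Markov's inequality to both bounds, using $\operatorname{tr}e^{-V}\ge e^{-\lambda_{\min}(V)}$. ∎

Let $\mathcal E$ be the intersection of the following three events.

- $\mathcal E_0$: All privatizer outputs satisfy (2). This fails with probability at most $1/(8T)$.

- $\mathcal E_1$: For every $A$ that is a single user or a cell, and every $0\le t<T$, neither event in Lemma 3 occurs, and the bound of Lemma 2 holds for $J=\{\tau\le t:i_\tau\in A\}$. Here $a=1$ and $z=5\log T$. This fails with probability at most $2nT(d+2)T^{-5}\le6/T^2$.

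- $\mathcal E_2$: For every true cluster, with cells $A_1,\dots,A_{L'}$, and every $(\tau_1,\dots,\tau_{L'})\in\{0,\dots,T-1\}^{L'}$, the bound of Lemma 2 holds for $J=\bigcup_p\{\tau\le\tau_p:i_\tau\in A_p\}$. Here $a=L'\rho$ and $z=\log(8mLT)+L'\log T$. There are $T^{L'}$ vectors for each true cluster, so this fails with probability at most $1/(8T)$.

Thus $\Pr[\mathcal E]\ge1-1/T$. The rest of the proof is deterministic.

### B.2 Correctness of the Partition

**Lemma 4.** *Let $N_0=2B\log(2+2B)$ and $T_0=2n(N_0+5\log T)$. On $\mathcal E$, in every phase preceded by at least $T_0$ rounds, the local clusters are the cells and the global clusters are the true clusters.*

*Proof.* Consider a test estimate $\hat\theta$ for a single user or a cell, with true vector $\theta$ and $N$ observations. It has the form in Lemma 2, with $\rho I\preceq M\preceq3\rho I$ and $\|h\|_{M^{-1}}\le\sqrt\rho$. By (7), $z=5\log T\le\rho-1$. Therefore
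$$\|\hat\theta-\theta\|_{V+M}^2\le2\big(5\rho+\sigma_0^2d\log(1+N)\big)+2\rho\le12(\rho+\sigma_0^2d)\big(1+\log(1+N)\big)$$
and
$$\lambda_{\min}(V+M)\ge\mu N/2-z+\rho\ge\mu(1+N)/2.$$
Dividing the first bound by the second gives, in every phase,
$$\|\hat\theta-\theta\|<\alpha_1F(N).\tag{8}$$

By (8), two estimates of the same vector are closer than the test threshold. So no edge inside a cell is ever deleted, and two cells of the same true cluster are joined whenever they are compared.

After $T_0$ rounds, every user and every cell has $N\ge N_0$. Concavity of the logarithm then gives
$$1+\log(1+N)\le\frac{1+N}{2B}+\log(2B)\le\frac{1+N}B,$$
that is, $\alpha_1F(N)\le\gamma/4$. Every test threshold is now at most $\gamma/2$. By (8), estimates of distinct vectors are more than $\gamma/2$ apart. Hence all edges between cells are deleted, and cells of different true clusters are not joined. ∎

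*Remark.* The range $1\le\lambda<\rho$ is covered as well. For a single user, use $\lambda+\lambda_{\min}(V)\ge(1+\mu N/2)/(1+z)$, and multiply $\alpha_1$ and $\alpha_2$ by $\sqrt{1+z}$. This multiplies $B$ by $1+5\log T$.

### B.3 Regret in the Final Period

**Proposition 1.** *On $\mathcal E$, the regret in a period with the correct partition is $O(dL\sqrt{mT\rho}\log T)$.*

*Proof.* Fix a round $t$ of the period, and write the statistics used in it as in (3). They have the form in Lemma 2, with
$$M=\sum_p\big((2+3c_p)\rho I+H_p\big),\qquad h=\sum_ph_p.$$
Lemma 1 gives $c_p\le c-1$, so
$$L'\rho I\preceq M\preceq L'(\rho_{\max}-3\rho)I,\qquad\|h\|_{M^{-1}}\le\sqrt{L'}\kappa.$$
The event $\mathcal E_2$ covers every possible value of the random times $\tau_p$. Hence
$$\|S^{-1}u-\theta_{i_t}\|_S\le\sqrt{L'(\rho_{\max}-3\rho)+\sigma_0^2\Big(2L'\log T+2\log(8mLT)+d\log\Big(1+\frac N{dL'\rho}\Big)\Big)}+\sqrt{L'}\kappa.$$
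Since $2\sigma_0^2\log T\le3\rho$, the term $-3L'\rho$ absorbs $2\sigma_0^2L'\log T$. The right side is thus at most the radius $\beta$ in (4).

For every $x\in\mathcal D_t$, the choice of $x_t$ now gives
$$\theta_{i_t}^\top x\le x^\top S^{-1}u+\beta\|x\|_{S^{-1}}\le x_t^\top S^{-1}u+\beta w_t\le\theta_{i_t}^\top x_t+2\beta w_t.\tag{9}$$
So $r_t\le2\bar\beta w_t$, where $\bar\beta=O(\sqrt{L\rho d\log T})$ bounds (4) for all $L'\le L$ and $N\le T$. There are at most $mL$ cells. By Cauchy–Schwarz and Lemma 1, summing over the period gives
$$\sum_tr_t\le2\bar\beta\sqrt{T\sum_tw_t^2}\le2\bar\beta\sqrt{TmLUc}=O\big(dL\sqrt{mT\rho}\log T\big).\qquad∎$$

*Proof of Lemma 1.* Every upload or download by a local cluster multiplies the determinant of its matrix $S$ by at least $q$. At the start of the period, $S\succeq L'\rho I$.

Suppose some member of a global cluster exceeds $c-1$ communications, and consider the first moment at which this happens. No member has yet made more than $c$ uploads, so (3) gives $S\preceq(L'\rho_{\max}+T)I$. Comparing determinants,
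$$q^{c-1}<\Big(\frac{L'\rho_{\max}+T}{L'\rho}\Big)^d\le\Big(\frac Tq\Big)^d=q^{c-d}.$$
This contradicts $d\ge1$ and proves the first claim.

The communications of a local cluster therefore divide the rounds it serves into at most $c$ blocks, with $S$ constant on each. Let $t_1<\dots<t_j$ be one block. If $j\ge2$, the upload check failed in round $t_{j-1}$. At that time $\Delta S\succeq\sum_{l<j}x_{t_l}x_{t_l}^\top$, because $3\rho I+H-\bar H\succeq0$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$,
$$U>\det\big(I+S^{-1/2}\Delta S\,S^{-1/2}\big)\ge1+\operatorname{tr}(S^{-1}\Delta S)\ge1+\sum_{l<j}w_{t_l}^2.$$
The last round of any block has $w_{t_j}^2\le1/\rho\le1$. Each block thus contributes at most $U$. ∎

### B.4 Completing the Proof

*Proof of Theorem 1.* Work on $\mathcal E$. At most $2T_0+2$ rounds precede the first phase covered by Lemma 4, and they cost at most $4T_0+4$. Any remaining rounds lie in a single period with the correct partition, so Proposition 1 applies to them. This proves (5).

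If $\sqrt d\le\log T$, then $\rho=O(\nu\log(1/\delta)\log T/\varepsilon)$, since $mL\le T^2$. Substituting this and $\mu=\lambda_x/4$ into (5), and using $\lambda_x\le1$, gives (6). ∎

## C Accuracy of the Gaussian Privatizer

Accuracy is a hypothesis both of the original theorem and of Theorem 1. For completeness, we check it for the mechanism of Liu et al., with $\kappa=\sqrt\rho$ and $n\le T$.

Each output is read from a sum of at most $\nu$ symmetrized Gaussian matrices. Thus $H$ and $h$ are blocks of $(G+G^\top)/\sqrt2$, where $G$ is a $(d+1)\times(d+1)$ matrix with i.i.d. $\mathcal N(0,s^2)$ entries and $s\le8\nu\log(2/\delta)/\varepsilon$. By Davidson and Szarek (2001, Theorem II.13),
$$\Pr\big[\|G\|>s(2\sqrt{d+1}+y)\big]\le e^{-y^2/2}\qquad(y>0).$$
With $y=2\log(16mLT)$, an output violates (2) with probability at most $(16T)^{-5}$. It suffices to draw $3T$ outputs in advance for each phase and each possible local cluster index. A union bound over these at most $3T^3$ outputs proves the claim.

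## D The Item Regularity Condition

This appendix is not used in the proof of Theorem 1. It explains the choice of Assumption 2.

Every item distribution with $\lambda_x>0$ satisfies Assumption 2 with $\mu=\lambda_x^K$, because a minimum of numbers in $[0,1]$ is at least their product. In particular, (5) holds with this $\mu$ under the condition as printed by Liu et al., and its leading term is unchanged.

Condition (1) is far more restrictive. Li et al. (2025) doubted that it has natural examples, and the next statement confirms this.

**Proposition 2.** *Condition (1) can hold only if $d=1$.*

*Proof.* Integrating the tail bound gives $\operatorname{Var}Z\le4\sigma^2<\lambda_x^2/2$ in every direction. Suppose $d\ge2$, and let $a,b$ be the first two coordinates of $x$. Put $W=a^2+b^2$, $X=a^2-b^2$ and $Y=2ab$, so that $X^2+Y^2=W^2$. In direction $(\cos\phi,\sin\phi,0,\dots,0)$ we have $Z=(W+X\cos2\phi+Y\sin2\phi)/2$. The average of $\operatorname{Var}Z$ over $\phi$ is at least
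$$\frac{\operatorname{Var}X+\operatorname{Var}Y}8\ge\frac{(\mathbb EW)^2-(\mathbb EX)^2-(\mathbb EY)^2}8=\frac{\mathbb Ea^2\,\mathbb Eb^2-(\mathbb Eab)^2}2\ge\frac{\lambda_x^2}2,$$
a contradiction. ∎

The printed condition, on the other hand, is too weak for (6). For a user with $N$ observations, the proof of Lemma 2 in Liu et al. uses a deletion radius of at least $\sqrt{\lambda/(\lambda+\lambda_xN)}$ in the role of $\alpha_1F(N)$. Our tuning with $\mu=\lambda_x/4$ has the same property.

**Proposition 3.** *Take $d=m=2$, $L=1$, $K=T$, $n=\lceil T^{1/4}\rceil$, $\gamma=3/4$, $\lambda_x=1/(8\log(4T))$, $\varepsilon=\sigma_0=1$ and $\delta=1/2$. Use the privatizer of Appendix C, any $\lambda>0$, and any deletion radius of at least $\sqrt{\lambda/(\lambda+\lambda_xN)}$. There is an instance with $\sigma^2\le\lambda_x/(8\log(4K))$ on which, with probability $1-o(1)$,*
$$R(T)=\Omega\big(T^{3/4}/\sqrt{\log T}\big).$$

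For these parameters, (6) would give $\sqrt T$ times a power of $\log T$.

*Proof.* Let $\omega^2=2\lambda_x$, and draw items uniformly from $\{\omega e_1,\omega e_2\}$. Then $\mathbb E[xx^\top]=\lambda_xI$ and $(v^\top x)^2\in[0,\omega^2]$. Hoeffding's lemma allows $\sigma^2=\omega^4/4=\lambda_x/(8\log(4K))$. Let the rewards be noiseless. With probability $1-o(1)$, (2) holds and both items are offered in every round.

First give every user the vector $\theta=(1/2,0)$, keeping the algorithm's parameters as stated, and work on the event above. Call a user *untouched* until it is recommended $\omega e_2$. An untouched user with $N$ observations has estimation error $\lambda/(2(\lambda+N\omega^2))$, which is below its deletion radius. Hence all users untouched at the start of a phase lie in one local cluster.

For that cluster, noiselessness gives $u-S\theta=h-M\theta$, with $M,h$ as in Proposition 1. So $\|S^{-1}u-\theta\|_S\le\sqrt{\rho_{\max}}+\kappa\le\beta$. By (9), each recommendation of $\omega e_2$ has $w_t\ge\omega/(4\bar\beta)$. Lemma 1 then allows at most $16Uc\bar\beta^2/\omega^2$ such recommendations by this cluster per phase. The total number of touched users is therefore at most a power of $\log T$. By averaging, some user $i$ is touched with probability $o(1)$.

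Now change $\theta_i$ to $(1/2,3/4)$, and reuse the same arrivals, items and perturbations. The two runs agree until $i$ is touched. With probability $1-o(1)$, user $i$ is never touched, arrives at least $T/(4n)$ times, and loses $\omega/4$ at each arrival. ∎
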